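# Predicting Equilibria in Tree Structured Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tree structured potential game, observed behavior is modeled as the local maximum at which random best responses come to rest. We ask whether this outcome can be predicted when the game is known. With two actions per player it can, because the dynamics are known to stop quickly. We show that with three actions the problem is PSPACE-complete, even on trees of bounded degree and from a uniformly random initial profile. In fact, with overwhelming probability, one player's final action can be any prescribed polynomial-space predicate of the context. The proof uses the random order of play as a clock and encodes data in the times at which players move.

## 1 Introduction

Garg and Jaakkola [1] model strategic behavior by potential games [2] whose interaction graph is a tree. Given a context, randomly chosen players best respond until they reach a local maximum of the potential, and this profile is observed. They contrast the model with structured prediction, which returns the global maximum, and study how to recover the game from data. Their estimator does not use the distribution that the dynamics induce over equilibria.

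We ask what can be done once learning has succeeded. Given the true game and a new context, can one predict how the players will end up voting? There are reasons to expect so. Dynamic programming finds the global maximum on a tree, and it can even count the equilibria when degrees are bounded. Moreover, with three actions, the two sides of an edge see each other only through a ternary variable.

The closest results concern the length of local search. Kaznatcheev, Cohen and Jeavons [3] proved that every improving sequence on a tree of $n$ binary variables has at most $\binom{n+1}{2}$ moves. They also gave ternary paths on which *some* improving sequence is exponentially long. Heimann, Hoang and Hougardy [4] constructed paths with five values per variable on which *every* maximal improving sequence from a designated start is exponentially long. Binary examples of the latter kind exist on sparse graphs with cycles [5; 6]. These results do not determine the speed of random play on ternary trees. They also do not treat random starts or the difficulty of computing the outcome.

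We show that three actions already allow arbitrary polynomial-space computation. In particular, random best responses from a uniformly random profile can take exponential time, and predicting their outcome is PSPACE-complete. By [3], the number three is optimal.

## 2 Setting

We use the model of [1]. There are $n$ players on a tree $T$, with potential

$$f(y;x)=\sum_{ij\in T}\theta_{ij}(y_i,y_j)+\sum_i\theta_i(y_i)+\sum_i x_i(y_i).$$

The parameters $\theta$ and the context $x$ are integers written in binary. The *process* starts from a uniformly random profile. At each step a uniformly random player is selected. That player keeps its action if it is a best response, and otherwise moves to a uniformly random best response. Almost surely the process reaches an equilibrium $\hat y$, after which all steps are idle.

The *prediction problem* takes a game, a context, a player $o$ and an action $a$. It asks whether $\Pr[\hat y_o=a]\ge 2/3$ or $\Pr[\hat y_o=a]\le 1/3$, given that one of the two holds.

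The problem resembles two known PSPACE-complete problems. The first is finding a local optimum reachable from a given solution, whose hardness is usually obtained through tight PLS-reductions [7]. That route is unavailable on trees, where local optima are easy to find. The second is reconfiguration on paths over a fixed alphabet [8]. There one asks whether a sequence of moves exists, and there is neither a potential nor randomness.

All proofs appear in the Supplementary.

## 3 Predicting Equilibria in Tree Structured Potential Games

Let $\Psi(\xi)=Q_rz_r\cdots Q_1z_1\,\psi(\xi,z)$ be a quantified Boolean formula with free variables $\xi$, where $r\ge1$ and $\psi$ is in conjunctive normal form.

**Theorem 1.** *Given $\Psi$ and $\kappa$, one can construct in time polynomial in $|\Psi|+\kappa$ a three-action game on a tree of maximum degree at most $2056$, a player $o$, and a linear map $\xi\mapsto x(\xi)$ with the following property. For every Boolean vector $\xi$, with probability at least $1-2^{-\kappa}$, the process in context $x(\xi)$ makes at least $2^r$ moves and ends with $\hat y_o=\Psi(\xi)$.*

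Taking $\kappa=r$ and a trivial $\psi$ gives games that need $\exp(n^{\Omega(1)})$ moves with overwhelming probability.

**Corollary 1.** *Consider games with at most $q$ actions per player.*

1. *For $q=2$, prediction takes randomized polynomial time.*
2. *For each $q\ge3$, prediction is PSPACE-complete.*
3. *Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, there is a family of three-action games for which no polynomial-size circuits solve prediction as a function of the context.*

The first part is a direct consequence of [3]. The last part applies however the predictor is trained.

### 3.1 Rotor networks

We work through an intermediate model in which players can be made to wait. A *rotor network* is a tree of *rotors* with states in $\mathbb Z_3$, together with:

- an integer potential $\Phi$, which is a sum of node and edge terms;
- a positive integer *delay* $\tau_v(a)$ for each rotor $v$ and state $a$;
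- an initial profile.

A rotor may only *advance* from $a$ to $a+1$. Its *gain* is the change in $\Phi$ that this would cause. We require that initially exactly one rotor, the *pacemaker*, has positive gain. A rotor is *ripe* if it has never advanced, or if it has spent time at least $\tau_v(a)$ in its current state $a$.

A *$\delta$-run* is a sequence of advances at distinct nonnegative times that obeys two rules.

- **(R1)** A rotor advances only when its gain is positive, and no earlier than $\delta$ before it would become ripe.
- **(R2)** No rotor stays ripe with positive gain for time $\delta$ without advancing.

A run is *clean* if, whenever adjacent rotors $u,v$ leave states $a,b$ within time $\delta$ of each other,

$$K_{uv}(a,b):=\theta_{uv}(a+1,b+1)-\theta_{uv}(a+1,b)-\theta_{uv}(a,b+1)+\theta_{uv}(a,b)\ge0 .$$

In words, nearly simultaneous moves do not make each other less profitable.

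**Theorem 2.** *Given a rotor network, $\delta\in(0,1/2)$, a horizon $t^*\ge2$ and $\kappa$, one can extend its tree to a three-action game, raising the maximum degree by at most four. With probability at least $1-2^{-\kappa}$, after a shift and rescaling of time, the process has the following properties.*

1. *At time $0$ the rotors are in their initial profile. They then perform a $\delta$-run until time $t^*$ or until the run ceases to be clean.*
2. *Suppose that, at some moment in this period, a set of rotors has been still for time $\delta$, and each of them has nonpositive gain whatever the states of the rotors outside the set. Then these rotors never move again.*

*The construction takes time polynomial in the size of the network, its largest delay, $1/\delta$, $\log t^*$ and $\kappa$. The potential of the game is a positive multiple of $\Phi$ plus terms that depend on $\Phi$ only through an upper bound on its entries.*

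The delays are implemented by long pendant paths. Under random selection, a signal travels along a path and back in a sharply concentrated time.

### 3.2 Computing with rotors

Our network consists of a *cascade*, which computes, and a *battery*, which keeps the cascade's moves profitable for exponentially many rounds. Three ideas are borrowed. One-way arrays of finite automata can evaluate quantified formulas [9]. Values can be encoded in firing times, as in spiking networks [10]. Long improving sequences come from layers of geometrically growing weight, each of which runs the previous layer twice [4; 6]. The task is to realize all of this across single ternary edges.

**Lemma 1.** *From $\Psi$ one can compute in polynomial time a number $m$, rules $F_1,\dots,F_m$ over the alphabet $\{0,\dots,15\}$, symbols $\sigma_1<\sigma_0$, and bits $b_k$, each either $0$ or a specified coordinate of $\xi$, such that $F_m\equiv0$, $b_m=0$ and the following holds. Define*

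$$s_0(j)=s_k(0)=0,\qquad s_k(j)=F_k\big(s_{k-1}(j),\,s_k(j-1),\,b_k\big).$$

*Then $s_{m-1}(j)\notin\{\sigma_0,\sigma_1\}$ for $j<2^r$, and $s_{m-1}(2^r)=\sigma_{\Psi(\xi)}$.*

Set

$$R=1024,\qquad B=4R,\qquad \Pi=2B(m+2),\qquad \Gamma=8R^2,$$
$$W_k=2\Gamma(m+1-k),\qquad E_k=4^k(W_1+7).$$

Delays and node terms are listed for states $0,1,2$. Rows of an edge term are indexed by the first rotor named. Unspecified terms are zero.

**The battery.** Take a path $P_0,U_0,P_1,U_1,\dots,P_r,U_r$, and attach a leaf $S_k$ to each $P_k$. With $E=E_k$, put

$$\theta_{U_kP_k}=\begin{pmatrix}0&0&-E-2\\-1&1&-2\\-2&2&E\end{pmatrix},\qquad
\theta_{S_kP_k}=\begin{pmatrix}0&0&0\\-E&-E&1\\-E-1&-E+1&-1\end{pmatrix},$$

$$\theta_{U_kP_{k+1}}=\begin{pmatrix}0&-3&0\\0&-3&0\\0&1&-3E\end{pmatrix}\quad(k<r).$$

The pacemaker $P_0$ has node term $(0,1,-W_1)$ and delays $(\Pi-3,1,2)$. Every other $P_k$ has delays $(1,1,2)$. Each $U_k$ and $S_k$ has delays $(2,4,2)$. Initially $P_k=U_k=0$ and $S_k=1$.

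The rotor $P_k$ will turn twice for each turn of $P_{k+1}$. On one turn it receives potential through $U_k$ and stores part of it in $S_k$. On the other it spends what it stored.

**The cascade.** Attach a path $V_1,\dots,V_m$ to $V_0:=P_0$. For $k\ge1$, the rotor $V_k$ has delays $(1,1,2)$, initial state $0$, and terms

$$\theta_{V_{k-1}V_k}=W_k\,\mathbb 1[V_{k-1}=2,\ V_k=1],$$
$$\theta_{V_k}=(0,\ \Gamma-W_k,\ \Gamma-W_k+4R+4-2b_k).$$

Let $c_k=4$ for even $k$ and $c_k=64$ for odd $k$. For symbols $s,s'$ and a bit $b$, the even number $\omega=c_{k-1}s-c_ks'-2b$ satisfies $|\omega|<R$. It determines $b$ by reduction modulo $4$, and then $s,s'$ by reduction modulo $64$. We may therefore define

$$d_k(\omega)=c_kF_k(s,s',b)-c_{k-1}s,$$

and set $d_k=0$ on all other integers. We make one exception, $d_m(c_{m-1}\sigma_0)=d_m(c_{m-1}\sigma_1)=R+2$.

For each even $e\in[-R,R]$, attach two leaves to $V_k$.

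- The *clock* $C_e$ has delays $(1,B+e,1)$ and initial state $0$.
- The *meter* $M_e$ has delays $(1,\Pi-B-1+e,1)$ and initial state $2$.

With $a_e=d_k(e+2)-d_k(e)$, so that $|a_e|<3R$, their edge terms are

$$\theta_{C_eV_k}=\begin{pmatrix}0&0&0\\-4&1&-4\\-1&2&-1\end{pmatrix},\qquad
\theta_{M_eV_k}=\begin{pmatrix}0&0&0\\1&-3R-a_e&-3R\\2&-6R&-1\end{pmatrix}.$$

The meters record how long $V_k$ waited in state $0$, which reveals the arguments of $F_k$. The clocks then release $V_k$ from state $1$ at a time that encodes the value of $F_k$. Let $o$ be the meter of $V_m$ with $e=c_{m-1}\sigma_1$.

Round $j=0,1,\dots$ begins when $P_0$ leaves state $0$ for the $(j+1)$-st time.

**Theorem 3.** *Let $\delta=1/(100(r+m))$. Every $\delta$-run of this network is clean through round $2^r$, and each of these rounds lasts less than $\Pi+1$. Before round $2^r$ ends, $V_m$ and its leaves satisfy the hypothesis of Theorem 2(2), and $o$ is in state $\Psi(\xi)$.*

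## Discussion

On a tree, replacing the global maximum by the local maximum that players reach changes prediction from dynamic programming to arbitrary polynomial-space computation. The voting experiments in [1] use two actions and lie on the tractable side. A third action removes that guarantee.

Large weights are necessary, since an integer potential of polynomial range permits only polynomially many moves. Ties are not needed. Every best response used in the proofs is unique, so Theorem 1 also holds on an open set of real parameters.

We have not optimized the degree, and the case of three actions on a path remains open. Our timers rely on the random order of play. We therefore do not settle the question in [4] of whether all improving sequences can be long with three or four values.

---

## Predicting Equilibria in Tree Structured Potential Games (Supplementary)

### Proof of Theorem 1

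The network of Section 3.2 has polynomial size, polynomially bounded delays and maximum degree $2(R+1)+2=2052$. Apply Theorem 2 with $\delta$ as in Theorem 3 and $t^*=(\Pi+1)(2^r+1)$. By Theorem 3, with probability at least $1-2^{-\kappa}$, the pacemaker advances at least $2^r$ times and $o$ settles permanently at $\Psi(\xi)$.

Let $\mu$ be the factor multiplying $\Phi$ in Theorem 2. The game depends on $\xi$ only through the node terms $-2\mu b_k\,\mathbb 1[V_k=2]$. We take these as the context $x(\xi)$. $\square$

### Proof of Corollary 1

Outside equilibrium, each step makes a move with probability at least $1/n$. For $q=2$ there are at most $\binom{n+1}{2}$ moves [3], so direct simulation takes $O(n^3)$ expected steps.

In general there are fewer than $q^n$ moves. Truncating the process after $100nq^n$ steps therefore changes outcome probabilities by at most $1/100$. The truncated simulation uses polynomial space, and probabilistic polynomial space can be simulated in deterministic polynomial space [12]. This proves membership in PSPACE.

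For each language in PSPACE and each input length, one can construct in polynomial time a formula $\Psi(\xi)$ that expresses membership of $\xi$ [11]. Theorem 1 with $\kappa=2$ gives hardness. Composing a prediction circuit with $\xi\mapsto x(\xi)$ gives part 3. $\square$

### Proof of Theorem 2

Let $\tau$ be the largest delay. For an integer $h$ to be chosen, put

$$L=h^5,\qquad \Delta=h^3,\qquad \mu=3L\tau.$$

We take $h$ large enough that $(h+3)\Delta<L$ and $\Delta+1\le L\delta$. A *sweep* is $n$ steps, where $n$ counts all players of the finished game. One unit of network time is $2L$ sweeps. We start from the potential $\mu\Phi$ and add two kinds of gadget.

**Timers.** For each rotor $v$ and state $a$, attach to $v$ a path $p_1,\dots,p_\ell$ with $\ell=L\tau_v(a)$, called timer $(v,a)$. Write $p_0=(a-y_v)\bmod 3$. The term on $(p_{j-1},p_j)$ is

$$\begin{pmatrix}0&j&2\ell+1-j\\-H&0&j-\ell-1\\-H&-H&0\end{pmatrix}.$$

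The *penalty* $H$ exceeds $2$ plus twice the sum of the absolute values of all other entries defined so far.

For $1\le j<\ell$, the unique best response of $p_j$ is as follows.

| $(p_{j-1},p_{j+1})$ | $(0,0)$ | $(0,1)$ | $(1,1)$ | $(1,2)$ | $(0,2)$ | $(2,2)$ |
|---|---|---|---|---|---|---|
| best response | $0$ | $0$ | $1$ | $1$ | $2$ | $2$ |

For example, at $(0,2)$ the three actions earn $2\ell-j$, $2j-\ell$ and $2\ell+1-j$. The last player $p_\ell$ answers $0,1,2$ with $2,1,2$, respectively.

Rotors and timer players form the *core*. Define a core profile $y^0$ as follows. Each rotor $v$ is in its initial state $a$. Timers $(v,a)$ and $(v,a-1)$ are all $2$, and timer $(v,a+1)$ is all $1$. The exception is the pacemaker's timer $(v,a)$, which is $(0,\dots,0,1)$. We call it the *starting timer*.

**Fuses.** A fuse of length $\lambda$ is a rooted tree. It consists of a *spine* path of $h$ players, rooted at one end (the *head*), and a *tooth* path of $\lambda$ players hanging from each spine player. A fuse with bonus $\beta$ for action $a$ of a core player $p$ is attached by the edge term $\beta\,\mathbb 1[\text{head}\ne0,\ p=a]$.

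Each fuse player $z$ contributes

$$w_z\big((2\nu_z-1)\mathbb 1[z=1]-\mathbb 1[z=2]\big),$$

where $\nu_z$ counts its children with nonzero action. This is a sum of node and edge terms. Set $w_{\rm head}=2\beta$, and triple the weight from parent to child. The action of $z$ then changes its parent's contribution, or the bonus, by less than $w_z$. Hence the unique best response of $z$ is $1$ if some child is nonzero, and $0$ otherwise.

Give every core player $p$ an *early fuse* of length $L$ for the action $y^0_p$. Its bonus is large enough to outweigh all other terms involving $p$. Give the last player of the starting timer, in addition, a *late fuse* of length $2L$ with bonus $2$ for action $1$.

The resulting graph is a tree and satisfies the degree bound.

**Regular schedules.** The *passage time* of a sequence of players, from a given step, is the time until they have been selected in that order. Call the schedule *regular* if the following hold from every step in the first $4L+(L\tau+1)\Delta+2Lt^*$ sweeps.

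- **(a)** Every player is selected within $\Delta$ sweeps.
- **(b)** A listed sequence of length $j$ has passage time within $\Delta$ of $j$ sweeps. We list each tooth, read from its leaf, and each prefix of $(p_1,\dots,p_\ell,\dots,p_1)$ for each timer.

One instance of (a) fails with probability at most $e^{-\Delta}$. A sequence of length $j$ passes within $u$ sweeps with probability $\Pr[\mathrm{Bin}(un,1/n)\ge j]$. Since $j\le2L\tau$, Chernoff's bounds show that one instance of (b) fails with probability at most

$$2\exp\!\Big(-\frac{\Delta^2}{2(j+\Delta)}\Big)\le 2e^{-h/(6\tau)}.$$

Fix a regular schedule and a fuse of length $\lambda$. Permanent zeros spread from the leaves, so the whole fuse is zero forever after $\lambda+(h+1)\Delta$ sweeps.

Next fix a step $s$ whose time, in sweeps, lies in $[(h+1)\Delta,\lambda-\Delta)$. We claim that the head is zero at $s$ with probability at most $3^{-h}$ over the initial profile.

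For one tooth, let $z_1,z_2,\dots$ be the path from the head to its leaf. Go back from $s$ to the last selection of $z_1$, from there to the last selection of $z_2$, and so on. Stop at the first $z_i$ that has no such selection. This player exists, since otherwise the tooth would have passed in fewer than $\lambda-\Delta$ sweeps. By (a), it is not on the spine. If its initial action is nonzero, following these selections forward shows that the head plays $1$ at $s$. The $h$ teeth give $h$ distinct such players, determined by the schedule alone. This proves the claim.

The number of events considered is at most $t^*$ times a polynomial in $h$, $\tau$ and the size of the network. A polynomially large $h$ therefore ensures, with probability at least $1-2^{-\kappa}$, that the schedule is regular and every head is nonzero throughout its stated interval. All weights then have polynomially many bits. We assume this event from now on.

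**The start.** By sweep $(h+2)\Delta$, the early fuses have forced the core into $y^0$. While the late fuse is on, every core player has a strict best response at $y^0$, whether or not its early fuse is on:

- For timer players this follows from the best responses above. The exception is the last player of the starting timer, who earns $\ell+2$ from action $1$ and $\ell+1$ from action $2$.
- For a rotor in state $a$, moving backward incurs a penalty from timer $(v,a+1)$.
- The pacemaker's advance incurs a penalty from the starting timer. Every other advance is unprofitable by (1) below.

All early fuses die before sweep $2L-\Delta$. Once the late fuse begins to turn off, the last player $p_\ell$ of the starting timer may alternate between $1$ and $2$. This ends when $p_{\ell-1}$ moves to $2$. The penalty then holds $p_\ell$ at $2$ until the pacemaker has advanced twice. By the timing bound below, this takes past sweep $3L$, when the late fuse is dead.

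The $2$'s travel back to $p_1$, arriving by sweep $3L+(L\tau+1)\Delta$. We call their arrival time $0$.

**The run.** We argue by induction on steps. Suppose that the rotors have so far performed a clean $\delta$-run, and that every completed stay in a state, other than a rotor's initial stay, lasted at least $2L-1-\Delta$ sweeps.

The best responses give timer $(v,a)$ the following cycle.

- While $v=a+1$, it is all $2$.
- When $v$ enters $a+2$, the players $p_1,\dots,p_\ell$ switch to $1$ in order.
- When $v$ enters $a$, the players $p_1,\dots,p_{\ell-1}$ switch to $0$ in order. Then $p_\ell,\dots,p_1$ switch to $2$ in order.

Each switch occurs at the player's first selection after the preceding switch in its list. The fronts of $1$'s and $0$'s do not interfere. Indeed, counted from $v$'s entry into $a+2$, player $p_{j+1}$ becomes $1$ within $j+1+\Delta$ sweeps. Player $p_{j-1}$ becomes $0$ only after at least $(2L-1-\Delta)+(j-1-\Delta)$ sweeps, which is later.

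Consequently $p_1$ returns to $2$ at $2L\tau_v(a)-1\pm\Delta$ sweeps after $v$ enters $a$.

Now consider $v$ in state $a$. Staying incurs no penalty. Advancing incurs a penalty until timer $(v,a)$ has returned. From then on, the first players of timers $(v,a)$, $(v,a+1)$, $(v,a-1)$ play $2,1,2$. If $v$ has gain $g$, advancing changes the potential by

$$\mu g-c,\qquad c=2L\tau_v(a)+L\tau_v(a-1)-1\in(0,\mu).\tag{1}$$

Since $g$ is an integer, (1) is positive if $g>0$ and negative otherwise.

It remains to exclude a return to $a-1$. Within $\Delta$ sweeps of $v$'s entry into $a$, the first player of timer $(v,a+1)$ becomes $1$. This penalizes the return for the rest of the stay. Before then there are two cases.

- The first player of timer $(v,a)$ has become $0$. This also penalizes the return.
- All three first players are as they were when $v$ advanced. Each advance of a neighbor since then has changed $v$'s preference for $a$ over $a-1$ by $\mu K\ge0$, because the run is clean. The return is therefore strictly unprofitable.

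Thus a selected rotor advances exactly when its timer has returned and its gain is positive, and otherwise it stays. The return time gives (R1) and the assumed lower bound on stays. Together with (a) and $2\Delta+2\le2L\delta$, it gives (R2). This proves part 1.

For part 2, let $v$ be a rotor of the set, in state $a$. Timer $(v,a-1)$ is all $2$. Timer $(v,a+1)$ has the form $1\cdots1\,2\cdots2$ with $p_1=1$. These forms persist under every schedule for as long as $v$ stays. Hence staying is never penalized, moving backward always is, and advancing is either penalized or unprofitable by (1). No rotor of the set can be the first to move. $\square$

### Proof of Lemma 1

We regard each index $k$ as a cell. In round $j\ge1$, the first group of cells evaluates $\psi(\xi,z)$, where $z_1,z_2,\dots$ are the binary digits of $j-1$, least significant first. Their symbols consist of four bits: *memory*, *carry*, *satisfied* and *failed*. The symbol $0$ has all bits off. Unless stated otherwise, a cell copies the last two bits from its predecessor.

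For each occurrence of a literal on $z_i$, use $i$ fresh cells as a binary counter. The first takes its incoming carry to be $1$. A cell with old memory $u$ and incoming carry $c$ stores $u\oplus c$ and emits carry $u\wedge c$. The old memory of the $i$-th cell is $z_i$, so this cell can turn on *satisfied* when the literal is true.

A literal on $\xi_i$ needs one cell, with $b_k=\xi_i$. After each clause, one cell turns on *failed* if *satisfied* is off, and then clears *satisfied*.

Next come $r$ quantifier cells. Their symbols are pairs (memory, message) in $\{\bot,0,1\}^2$, with $(\bot,\bot)$ numbered $0$. The first reads the negation of *failed* as its incoming message. Cell $i$ acts as follows.

- On message $\bot$, it keeps its memory and sends $\bot$.
- On a bit, if its memory is $\bot$, it stores the bit and sends $\bot$.
- On a bit, if its memory holds a bit, it sends their conjunction (for $Q_i=\forall$) or disjunction (for $Q_i=\exists$), and clears its memory.

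By induction on $i$, cell $i$ sends a bit exactly in the positive rounds divisible by $2^i$. That bit is the value of $Q_iz_i\cdots Q_1z_1\psi$ at the current $z_{i+1},\dots,z_r$.

Number the symbols so that $\sigma_1=(\bot,1)$ precedes $\sigma_0=(\bot,0)$, and append a last cell with $F_m\equiv0$. $\square$

### Proof of Theorem 3

We give a timetable of integer *nominal times*, measured from the start of each round. We check that every run follows it, by induction on the advances in chronological order.

The check uses one consequence of (R1) and (R2). A waiting rotor advances within $\delta$ of the later of two times: when it becomes ripe, and when its gain becomes positive, provided the gain then stays positive. Each use of this rule adds at most $\delta$ to the timing error. We verify at the end that all errors stay below $1/4$. Events with different nominal times therefore occur in their nominal order and more than $\delta$ apart.

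**The battery.** At the start of each round, every battery rotor other than $P_0$ is ripe, every $P_k$ is $0$, and $(U_k,S_k)\in\{(0,1),(1,0)\}$. In this configuration each $U_k$ and $S_k$ has negative gain.

For $k\ge1$, the rotor $P_k$ has gain $-3$ or $-1$ while $U_{k-1}\in\{0,1\}$. The gain becomes $1$ or $3$ when $U_{k-1}$ enters state $2$, and we then say that level $k$ *fires*. Level $0$ fires in every round.

Write $E=E_k$. Let $D=3E_{k-1}$ for $k\ge1$ and $D=W_1$ for $k=0$, so that $E-D\ge7$. A firing level makes the following moves, with gains in brackets.

| time | if $(U_k,S_k)=(0,1)$ | if $(U_k,S_k)=(1,0)$ |
|---|---|---|
| $0$ | $P_k\to1\ [1]$, then $U_k\to1\ [1]$ and $S_k\to2\ [1]$ | $P_k\to1\ [3]$, then $U_k\to2\ [1]$ |
| $1$ | $P_k\to2\ [E-D-6]$ | $P_k\to2\ [E-D-3]$, then $S_k\to1\ [1]$ |
| $2$ | $S_k\to0\ [1]$ | $U_k\to0\ [E-2]$ |
| $3$ | $P_k\to0\ [1]$ | $P_k\to0\ [1]$ |

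In the right column level $k+1$ also fires, so $P_{k+1}=2$ at time $2$. For $k=0$, the gains use that $V_1$ is $0$ when $P_0$ enters state $2$, and $1$ when $P_0$ leaves it.

No other battery moves occur. Each $U_k$ and $S_k$ is unripe from its last listed move until time $4$ or later, when its gain is again negative. In the right column, $S_k$ has gain $-E$ until time $1$. For $k\ge1$, the rotor $P_k$ returns to $0$ after $U_{k-1}$ has left state $2$. The pacemaker starts the next round at time $\Pi$.

A firing exchanges the two configurations of its level. Hence $U_k$ holds bit $k$ of $j$ at the start of round $j$. Since $j\le2^r<2^{r+1}-1$, level $r$ never needs the right column.

The pairs of adjacent battery moves with equal nominal times have $K\in\{2,4,E+1\}$, so they are clean.

**The cascade.** Put

$$t_k(j)=1+kB+c_ks_k(j)+2(b_1+\dots+b_k).$$

We claim that in round $j$ the rotor $V_k$ enters states $1,2,0$ at times $t_{k-1}(j)$, $t_k(j)$, $t_k(j)+2$. The only exception is that $V_m$ stays in state $1$ in round $2^r$. Note that $V_0$ enters state $2$ at time $t_0(j)=1$ and leaves it two units later.

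*Leaving states $0$ and $2$.* The leaves contribute at most $(R+1)(6R+7)<\Gamma-4R-4$ in absolute value to any gain of $V_k$. In state $0$, the remaining contribution is

$$\Gamma-W_k+W_k\mathbb 1[V_{k-1}=2].$$

Since $W_k\ge2\Gamma$, the gain is positive exactly when $V_{k-1}=2$. In state $2$, the remaining contribution is at least

$$W_k-\Gamma-4R-4-W_{k+1}=\Gamma-4R-4,$$

so the gain is positive. Thus $V_k$ enters state $1$ at time $t_{k-1}(j)$, and its stay in state $2$ lasts two units. It remains to find the length of its stay in state $1$.

*The leaves.* Their gains in states $0,1,2$ are as follows.

| | $V_k=0$ | $V_k=1$ | $V_k=2$ |
|---|---|---|---|
| clock | $(-4,3,1)$ | $(1,1,-2)$ | $(-4,3,1)$ |
| meter | $(1,1,-2)$ | $(-3R-a_e,\ a_e-3R,\ 6R)$ | $(-3R,\ 3R-1,\ 1)$ |

The clock $C_e$ enters state $1$ when $V_k$ does, and enters state $2$ a time $B+e$ later. It returns to $0$ once it is ripe and $V_k$ has left state $1$.

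For $j\ge1$, all meters entered state $1$ when $V_k$ entered state $0$ in the previous round. The rotor $V_k$ then waits in state $0$ for time

$$\Pi+t_{k-1}(j)-t_k(j-1)-2=\Pi-B-2+\omega,$$

where

$$\omega=c_{k-1}s_{k-1}(j)-c_ks_k(j-1)-2b_k .$$

The delay of $M_e$ in state $1$ exceeds this wait by the odd number $e+1-\omega$. There are two cases.

- If $e<\omega$, the meter reaches state $2$ at least one unit before $V_k$ leaves $0$. It moves to $0$ when $V_k$ enters $1$, and stays there until $V_k$ returns to $0$.
- If $e\ge\omega$, the meter is caught in state $1$ and stays there while $V_k=1$. It ripens within $2R+1$ units, whereas we show below that $V_k$ stays in state $1$ for at least $3R$. It therefore moves to $2$ when $V_k$ does, and to $0$ one unit later.

In both cases the meter enters state $1$ at the nominal time when $V_k$ enters $0$, as the next round requires. In round $0$, all meters begin in state $2$ and behave as in the first case.

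*Leaving state $1$.* Let $d=d_k(\omega)$ for $j\ge1$, and $d=0$ for $j=0$. The leaves respond to $V_k$'s entry into state $1$ before its unit delay expires. After that, the meters contribute $-d$ to its gain. For $j\ge1$ this is the telescoping sum $\sum_{e\ge\omega}a_e$.

A clock contributes $-5$ in state $1$ and $-3$ in state $2$. Suppose that exactly the clocks of index at most $e$ are in state $2$, with $e=-R-2$ if none is. Then the gain of $V_k$ is

$$e+1-d-2b_k-W_k\mathbb 1[V_{k-1}=2].\tag{2}$$

The last term vanishes after two units. Outside the exceptional case, $d+2b_k$ is even and lies in $(-R,R)$. So (2) first becomes positive when $C_{d+2b_k}$ advances. The stay in state $1$ therefore lasts

$$B+d+2b_k=t_k(j)-t_{k-1}(j)\ge3R,$$

which proves the claim. Outside the exceptional case, all $V_k$ with $k\ge1$ and all clocks are back in state $0$ and ripe by time $mB+2R+2m+4<\Pi-1$.

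*Cleanness.* The following are all the pairs of adjacent cascade moves that can share a nominal time.

| rotors | states being left | $K$ |
|---|---|---|
| $V_{k-1},V_k$ | $(1,0)$ | $W_k$ |
| $C_e,V_k$ | $(0,0),\ (1,1),\ (2,1),\ (\text{any},2)$ | $5,\ 2,\ 3,\ 0$ |
| $M_e,V_k$ | $(2,0),\ (1,1),\ (0,2)$ | $6R+2,\ 6R-1-a_e,\ 3R+1$ |

All these values are nonnegative. The gains computed above also show that only $P_0$ has positive gain in the initial profile.

**Timing errors.** Consecutive rounds start $\Pi\pm3\delta$ apart. Within a round, a firing passes up one battery level with two uses of the timing rule. A signal passes through one $V_k$ with four: $V_k$ enters $1$, a clock enters $1$, that clock enters $2$, and $V_k$ enters $2$.

Apart from the pacemaker's first move, only meter moves are timed from the previous round. They affect $V_k$ only through the states in which the meters are caught, and every meter is restarted when $V_k$ enters $0$. Errors therefore do not accumulate across rounds. Every error is at most $(2r+4m+12)\delta<1/4$, as required.

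**The last round.** In round $2^r$, the rotor $V_m$ measures $\omega=c_{m-1}\sigma_{\Psi(\xi)}$, so $d=R+2$. By (2), its gain is at most $-1$, whatever the state of $V_{m-1}$.

Its clocks stop in state $2$. Its meters stop in state $1$ if $e\ge\omega$, and in state $0$ otherwise. All these leaves have negative gain, and they stop more than one unit before the round ends. The hypothesis of Theorem 2(2) therefore holds.

Finally, $o$ has index $c_{m-1}\sigma_1<c_{m-1}\sigma_0$. It stops in state $1$ if $\Psi(\xi)=1$, and in state $0$ otherwise. $\square$
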